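# From Ticks to Kicks: Sharp Limits on Exploration in Non-Affine Continuous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiwari, Kotwal and Konidaris (2026) base their theory of continuous-time actor–critic learning on exploratory dynamics in which action noise survives as a Brownian term. Their discrete-time scheme requires a control-affine drift, and they pose the general case as an open problem. We give a model-free scheme that realizes these dynamics for a broad class of nonlinear drifts in any dimension, and we determine the cost of leaving the affine case. With time step $\delta$, the affine scheme has error $O(\delta^{1/2})$. On our class the optimal error is $\Theta(\delta^{1/4})$ pathwise and $\Theta(\delta^{1/3})$ in law, and both lower bounds hold against every adaptive agent. We also find the exact order for noise chosen in advance, as a function of how far the drift is from affine. For polynomial actuators of odd degree $m\ge3$ this order is $1/(2m+1)$. For even degree, exploration of this kind can be impossible.

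## 1 Introduction

A reinforcement learning (RL) agent usually explores by perturbing its actions. When it acts at high frequency, independent perturbations of fixed size average out. In the relaxed-control limit (Wang et al., 2020), a deterministic environment therefore remains deterministic under a random policy.

Tiwari et al. (2026, Lemma 3.1) avoid this by giving the perturbations variance $1/\delta$. If the drift is affine in the action, the state then converges to a diffusion with an extra Brownian term supplied by the agent. Their analysis of neural actor–critic learning takes these *exploratory dynamics* as its starting point. For a non-affine drift, higher powers of the perturbation diverge. Their Appendix B.1 asks for a scheme that covers this case.

We study both whether such a scheme exists and how accurate it can be. Our schemes follow the unperturbed policy on almost every tick and deliver the exploration through occasional large actions, which we call *kicks*. Every accurate scheme must kick often, and kicks have two costs. They accumulate a bias, and they mix the environment's own motion with the unknown response of the actuator. Quantifying these costs gives lower bounds that match our schemes up to constant factors.

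In particular, bounded smooth departures from an affine drift already lower the order from $1/2$ to $1/3$. As the departure grows, the order attainable without feedback falls to zero. With feedback, the pathwise order stops falling at $1/4$.

## 2 Stochastic Processes

Time runs over $[0,1]$ in $n$ ticks of length $\delta=1/n$, and $t_k=k\delta$. The environment noise $w$ and the exploration noise $w'$ are independent Wiener processes of dimensions $d_s$ and $d_a$. We write $\Delta w_k=w_{t_{k+1}}-w_{t_k}$ and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Constants $c,C>0$ do not depend on $\delta$ and may change between lines.

Besides Doob's inequality and Lévy's characterization of the Wiener process, we use two standard facts.

**Fact 2.1** (Kloeden and Platen, 1992, Chapter 10). For a stochastic differential equation with bounded Lipschitz coefficients, the Euler–Maruyama iterates $y_k$ and the solution $x_t$ satisfy $\|\max_k|y_k-x_{t_k}|\|_2\le C\sqrt\delta$.

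**Fact 2.2** (Burkholder, 1973). A martingale $Z_0=0,Z_1,\dots,Z_r$ satisfies $\mathbb E\big(\sum_i|Z_{i+1}-Z_i|^2\big)^2\le C\,\mathbb E|Z_r|^4$, where $C$ depends only on the dimension.

## 3 Continuous-Time Exploration

Fix a drift $b(s,a)$ and a policy $\pi$. At tick $k$ the agent plays $\pi(s_k)+\xi_k$. Put $f(s,\xi)=b(s,\pi(s)+\xi)$ and $\mu(s)=f(s,0)$. As in Tiwari et al. (2026), the state evolves by

$$s_{k+1}=s_k+f(s_k,\xi_k)\,\delta+\sigma(s_k)\,\Delta w_k. \tag{1}$$

Given a desired exploration coefficient $h$, the agent wants to realize the exploratory dynamics

$$dx_t=\mu(x_t)\,dt+h(x_t)\,dw'_t+\sigma(x_t)\,dw_t,\qquad x_0=s_0. \tag{2}$$

Fix $K\ge4$. We assume that $f$ is measurable, and that $\mu$, $\sigma$, $h$ and the derivative of $h$ are bounded by $K$ and $K$-Lipschitz.

**Definition 3.1.** A *scheme* has a random seed that contains the whole path $w'$ and is independent of $w$. It chooses $\xi_k$ as a measurable function of the seed and $s_0,\dots,s_k$. It is *open-loop* if it uses only the seed. A scheme may depend on $\delta$, $h$, $\sigma$ and the class of drifts under consideration, but not on $f$.

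Open-loop schemes include additive noise with any distribution and any correlation in time. We measure accuracy by

$$\mathcal E_{\rm path}=\mathbb E\Big[1\wedge\max_k|s_k-x_{t_k}|\Big],\qquad
\mathcal E_{\rm law}=\inf\mathbb E\Big[1\wedge\max_k\big(|s_k-\tilde x_{t_k}|+|w'_{t_k}-\tilde w'_{t_k}|\big)\Big].$$

The infimum is over copies $(\tilde x,\tilde w')$ of $(x,w')$ on extensions of the probability space. Thus $\mathcal E_{\rm law}\le\mathcal E_{\rm path}$, and $\mathcal E_{\rm law}$ is a Wasserstein distance between joint laws of the state and the exploration noise. We use the joint law because policy gradient methods correlate returns with the agent's own noise.

If $f(s,\xi)=\mu(s)+h(s)\xi$, the choice $\xi_k=\Delta w'_k/\delta$ of Tiwari et al. turns (1) into the Euler–Maruyama scheme for (2). Both errors are then $O(\delta^{1/2})$. We relax the affine assumption in two ways.

**Definition 3.2.** For $0\le\alpha\le1$, the class $\mathcal B_\alpha$ consists of the drifts with

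$$|f(s,\xi)-\mu(s)-h(s)\xi|\le K(1+|\xi|)^\alpha .$$

**Definition 3.3.** Fix a finite set $U\subset\mathbb R^{d_a}$. A drift is *steerable*, written $f\in\mathcal S$, if there are numbers $\rho_j$ with $\rho_0=1$ and $1+1/K\le\rho_{j+1}/\rho_j\le K$ such that the following hold for all $j\ge0$.

1. For each $u\in U$, the map $f(\cdot,2^ju)$ is bounded by $K\rho_j$ and is $K\rho_j$-Lipschitz.
2. For each state $s$ and unit vector $v$, some $u\in U$ has $v\cdot f(s,2^ju)\ge\rho_j/K-K$.

In a steerable environment, large actions can push the state in every direction. The agent knows neither the growth profile $\rho$ nor which action pushes which way. For suitable $K$, scalar examples include odd-degree polynomials, dead zones, and unequal forward and reverse gains. In any dimension, $\mathcal S$ contains $\mu(s)+H(s)|\xi|^{r-1}\xi$, where $r>0$ and $H$ is bounded and Lipschitz with bounded inverse. Here $U$ consists of the signed coordinate vectors.

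## 4 Exploration by Kicks

Both algorithms keep a *debt* $D_k$, the exploration that has been drawn but not yet delivered. They start from $D_0=0$ and use a tolerance $\varepsilon$.

**Algorithm 1 (open-loop kicks).** If $|D_k|>\varepsilon$, kick with $\xi_k=D_k/\delta$. Otherwise play $\xi_k=0$. Set $D_{k+1}=D_k-\xi_k\delta+\Delta w'_k$.

**Algorithm 2 (feedback kicks).** Let $\gamma=1/(4K^2)$, and let $R=R(K,|U|)$ be the constant chosen in Appendix C. After every tick, set

$$D_{k+1}=D_k+h(s_k)\Delta w'_k-\mathbf 1\{k\text{ is a kick}\}\,(s_{k+1}-s_k). \tag{3}$$

1. *Calibrate.* For $j=0,1,\dots$, kick once with each $2^ju$, $u\in U$. Stop at the first kick that moves the state by at least $\varepsilon$, and call its level $J$.
2. *Wait.* Play $\xi_k=0$ while $|D_k|<2R\varepsilon$.
3. *Correct.* While $|D_k|>R\varepsilon$, kick with $2^Ju$ for the current $u\in U$. The kick *succeeds* if $|D_{k+1}|\le|D_k|-\gamma\varepsilon$. Keep $u$ after a success. After a failure, move to the next element of $U$ in a fixed cyclic order. When the loop ends, return to step 2.

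Algorithm 2 does not use $\sigma$. Its *resampling variant* does: at each kick it adds $\sigma(s_k)\Delta w''_k$ to the right side of (3), where $w''$ is a further independent Wiener process.

## 5 Main Result: Optimal Orders of Exploration

**Theorem 5.1.** *Let $0\le\alpha\le1$ and $p(\alpha)=\dfrac{1-\alpha}{3-\alpha}$. The best worst-case error over $\mathcal B_\alpha\cap\mathcal S$ is $\Theta(\delta^q)$, with the following orders $q$.*

| | $\mathcal E_{\rm path}$ | $\mathcal E_{\rm law}$ |
|---|---|---|
| Open-loop schemes | $p(\alpha)$ | $p(\alpha)$ |
| All schemes | $\max\{p(\alpha),1/4\}$ | $1/3$ |

*The upper bounds hold in all dimensions and for all $h,\sigma,U$. The lower bounds hold already for $d_s=d_a=1$, $h=\sigma=1$ and $U=\{\pm1\}$, with smooth drifts that do not depend on the state. Moreover:*

*(a) On all of $\mathcal S$, Algorithm 2 has $\mathcal E_{\rm path}=O(\delta^{1/4})$, and its resampling variant has $\mathcal E_{\rm law}=O(\delta^{1/3})$.*

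*(b) On all of $\mathcal B_\alpha$, Algorithm 1 has $\mathcal E_{\rm path}=O(\delta^{p(\alpha)})$. There is a smooth environment in $\mathcal B_\alpha$ with $d_s=2$ and $d_a=1$ in which every scheme has $\mathcal E_{\rm law}=\Omega(\delta^{p(\alpha)})$, even if it knows $f$.*

*(c) Suppose $d_s=d_a=1$, $h=\sigma=1$, and $f=f(\xi)$ is bounded above or bounded below. Then every scheme has $\mathcal E_{\rm law}=\Omega(1)$, even if it knows $f$.*

Theorem 5.1 concerns one episode. Earlier episodes can help the agent learn its actuator, but recovering the affine order takes nearly $1/\delta$ of them.

**Theorem 5.2.** *Let $d_s=d_a=1$, $h=\sigma=1$, $U=\{\pm1\}$ and $1\le N\le\delta^{-1}\log^{-6}(1/\delta)$. Allow the agent $N-1$ training episodes in the same environment, with independent noise and arbitrary actions. For small $\delta$, its worst-case pathwise error over $\mathcal B_1\cap\mathcal S$ in episode $N$ is at least $c\,\delta^{1/3}N^{-1/6}$.*

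### 5.1 Proof Sketch and Interpretation

Full proofs are in Appendices A–I. To have error $\varepsilon$, the agent must supply total displacement of order $1/\varepsilon$ in steps of size at most of order $\varepsilon$. It therefore needs about $\varepsilon^{-2}$ kicks, which occupy a fraction $\delta/\varepsilon^2$ of the episode. Each order comes from balancing $\varepsilon$ against one consequence of this.

- **Bias.** A remainder of size $|\xi|^\alpha$ accumulates to $\delta^{1-\alpha}\varepsilon^{\alpha-2}$. Setting this equal to $\varepsilon$ gives $p(\alpha)$.
- **Hidden noise.** Feedback can cancel the bias, but cannot separate it from the environment noise that arrives during kicks. That noise has size $\sqrt{\delta/\varepsilon^2}$, which gives $1/4$.
- **Hidden drift.** For accuracy in law, the lost noise can be resampled. The drift missed during kicks has size $\delta/\varepsilon^2$ and is unknown, which gives $1/3$.

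The first two costs cross at $\alpha=1/3$. Feedback improves the pathwise order exactly when $\alpha>1/3$.

Our hard environments have state-independent coefficients. For them, (1) is exactly the continuous-time system with actions held between ticks, so a better integrator cannot remove the lower bounds.

## 6 Example: Polynomial Actuators

**Corollary 6.1.** *Let $d_s=d_a=1$ and let $m\ge3$ be odd. Consider the drifts $f(s,\xi)=h(s)\xi^m+\sum_{i<m}c_i(s)\xi^i$, where $|h|\ge1/K$ and the unknown $c_i$ are bounded by $K$ and $K$-Lipschitz. Pathwise order $1/(2m+1)$ is attained by an open-loop scheme, and order $1/4$ is attained with feedback. Both orders are optimal when $h=\sigma=1$.*

For instance, take $f(\xi)=\xi^3+\theta\xi^2$ with $\theta\neq0$. Independent centered Gaussian perturbations need variance of order $\delta^{-1/3}$ to produce a diffusion term, and they then produce a divergent drift of the same order. In contrast, about $\delta^{-2/7}$ kicks of size $\delta^{-2/7}$ realize (2) with error $O(\delta^{1/7})$. No other additive noise has a better worst-case order. A state-independent polynomial of even degree falls under Theorem 5.1(c).

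## 7 Related Work

The closest work is Tiwari et al. (2026), from which we take the model and the question. Elamvazhuthi (2026) also uses white-noise scaling for control-affine systems and notes that it is incompatible with a bounded control set. Theorem 5.1(c) is a one-sided version of that observation.

Bender and Thuan (2024) and Jia et al. (2025) study discrete sampling of a fixed stochastic policy. The latter prove weak order $1$ and, for uncontrolled volatility, pathwise order $1/2$. These results allow nonlinear drifts, but randomizing the drift adds no diffusion to their limits. They therefore do not realize (2).

Several of our ingredients are established ideas. Threshold rules for tracking appear in Åström and Bernhardsson (2002). Fukasawa (2014) and Cai et al. (2017) prove sharp trade-offs between tracking error and intervention cost, and Łochowski (2011) identifies the least total variation needed to approximate a path uniformly. Lemma D.1 is an elementary estimate of this kind, adapted to approximation in law. In those works the target is observed and the effect of an intervention is known. Our $1/4$ and $1/3$ barriers arise because the agent sees only the sum of its own effect and the environment's motion.

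Algorithm 2 combines error feedback, as in sigma–delta modulation, with switching among candidate controllers (Fu and Barmish, 1986). Bounding pathwise error by what the observations leave undetermined goes back to Clark and Cameron (1980).

## 8 Discussion

The exploratory dynamics of Tiwari et al. can be realized well beyond control-affine systems, at a cost that Theorem 5.1 determines up to constants. Our results concern this exploration model, and we make no claim about their neural network theorem.

The upper bounds assume bounded coefficients and the simulator (1). Like the original scheme, they use actions that grow as $\delta\to0$. The $1/3$ barrier concerns the joint law of state and exploration noise. We have not determined the optimal feedback order for the law of the state alone, or whether the dependence on $N$ in Theorem 5.2 is sharp.

## A Error Propagation

In Appendices A–C we have $\varepsilon\ge\delta^{1/3}$ and $\varepsilon\to0$. Since both errors are at most $1$, we may assume that $\delta$ is small.

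Let $\mathcal F_k$ be generated by $w,w',w''$ up to time $t_k$. Both algorithms are adapted to this filtration. Let $G_k\in\mathcal F_k$ be the event that $|\Delta w_j|,|\Delta w'_j|,|\Delta w''_j|\le\delta^{2/5}$ for all $j<k$. These events decrease in $k$, and Gaussian tails give $\mathbb P(G_n^c)\le C\delta$. Note that $\delta^{2/5}\log(1/\delta)=o(\varepsilon)$.

**Lemma A.1.** *Let $(w',\hat w)$ be a standard Wiener process in the filtration of $(w,w',w'')$, and let $\hat x$ solve (2) with $\hat w$ in place of $w$. If $s_k$ is adapted and*

$$s_k=s_0+\sum_{j<k}\big(\mu(s_j)\delta+h(s_j)\Delta w'_j+\sigma(s_j)\Delta\hat w_j\big)+e_k, \tag{4}$$

*then*

$$\mathbb E\big[1\wedge\max_k|s_k-\hat x_{t_k}|\big]\le C\sqrt\delta+C\big\|\max_k\mathbf 1_{G_k}|e_k|\big\|_2 .$$

*Proof.* Let $y_k$ be the Euler–Maruyama iterates for $\hat x$, and put $m_k=\mathbb E\max_{i\le k}\mathbf 1_{G_i}|s_i-y_i|^2$. Subtract the recursion for $y_i$ from (4). On $G_i$ we may multiply the $j$-th summand by $\mathbf 1_{G_j}$, which is $\mathcal F_j$-measurable. Doob's inequality and the Lipschitz bounds give

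$$m_k\le C\big\|\max_i\mathbf 1_{G_i}|e_i|\big\|_2^2+C\delta\sum_{j<k}m_j .$$

Apply Gronwall's inequality, Fact 2.1 and the bound on $\mathbb P(G_n^c)$. ∎

**Lemma A.2.** *Let $Z_k=\sum_{j<k}H_j\Delta w'_j$ with $H_j$ adapted and uniformly bounded. Let $\tau_0\le\tau_1\le\dots\le n$ be stopping times. The number $\nu$ of indices $i$ with $|Z_{\tau_{i+1}}-Z_{\tau_i}|\ge\varepsilon$ satisfies $\|\nu\|_2\le C\varepsilon^{-2}$.*

*Proof.* We have $\nu\varepsilon^2\le\sum_i|Z_{\tau_{i+1}}-Z_{\tau_i}|^2$. Apply Fact 2.2 to the optionally sampled martingale and use $\mathbb E|Z_n|^4\le C$. ∎

## B Analysis of Open-Loop Kicks

**Lemma B.1.** *For $\alpha<1$ and $\varepsilon=\delta^{p(\alpha)}$, Algorithm 1 has $\mathcal E_{\rm path}\le C\varepsilon$ on $\mathcal B_\alpha$.*

*Proof.* At a kick, $D_k$ is the increment of $w'$ since the previous kick, or since time $0$. By Lemma A.2, the number of kicks $\nu$ satisfies $\|\nu\|_2\le C\varepsilon^{-2}$. On $G_k$ we have $|D_j|\le2\varepsilon$ for all $j\le k$.

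Write $h_j=h(s_j)$ and $r_j=f(s_j,\xi_j)-\mu(s_j)-h_j\xi_j$. Since $\xi_j\delta-\Delta w'_j=D_j-D_{j+1}$, summation by parts shows that (4) holds with $\hat w=w$ and

$$e_k=\sum_{j<k}r_j\delta-h_kD_k+\sum_{j<k}(h_{j+1}-h_j)D_{j+1}.$$

The term $r_j$ vanishes unless $j$ is a kick. On $G_k$ the first sum is therefore at most $C\nu\delta(\varepsilon/\delta)^\alpha$ in norm. This quantity has $L^2$ norm at most $C\delta^{1-\alpha}\varepsilon^{\alpha-2}=C\varepsilon$. The second term is at most $C\varepsilon$ on $G_k$.

For the last sum, put $X_j=\mathbf 1_{G_j}(h_{j+1}-h_j)D_{j+1}$. We have $D_{j+1}=D_j\mathbf 1\{j\text{ is not a kick}\}+\Delta w'_j$. Given $\mathcal F_j$, the increment $\Delta w'_j$ is independent of $s_{j+1}$, so it contributes nothing to $\mathbb E[X_j\mid\mathcal F_j]$.

If $j$ is not a kick, Taylor's theorem shows that $h_{j+1}-h_j$ has conditional mean $O(\delta)$ and conditional second moment $O(\delta)$. If $j$ is a kick and $G_j$ holds, its conditional second moment is $O(\varepsilon^2)$. In both cases,

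$$|\mathbb E[X_j\mid\mathcal F_j]|\le C\varepsilon\delta,\qquad \mathbb E[|X_j|^2\mid\mathcal F_j]\le C\varepsilon^2\delta .$$

Doob's inequality gives $\|\max_k|\sum_{j<k}X_j|\|_2\le C\varepsilon$. Now apply Lemma A.1. ∎

## C Analysis of Feedback Kicks

Put $A=3K^3$. Choose an integer $M$ with $(M-|U|)\gamma-|U|A\ge1$, and set

$$R=\max\{24K^2MA^2,\ 2|U|K^3(K+1)+1\}.$$

**Lemma C.1.** *Let $f\in\mathcal S$. For either variant of Algorithm 2, the following hold on $G_k$ up to time $k$. Calibration takes at most $C\log(1/\delta)$ ticks, each correction takes at most $C$ ticks, and $|D_j|\le C\varepsilon$.*

*Proof. Calibration.* Suppose level $j$ is completed without stopping. The state then moves by less than $|U|\varepsilon$ during this level. At the level's initial state $s$, some $u$ has $|f(s,2^ju)|\ge\rho_j/K-K$. When this $u$ is played, the Lipschitz bound gives

$$\varepsilon>\rho_j\delta\,(1/K-K|U|\varepsilon)-o(\varepsilon).$$

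Hence $\rho_j\delta\le2K\varepsilon$. It follows that every level that is started has $\rho_j\delta\le2K^2\varepsilon$.

By geometric growth, there are $O(\log(1/\delta))$ such levels, and their values $\rho_j\delta$ sum to at most $2K^2(K+1)\varepsilon$. Thus $|D|\le2|U|K^3(K+1)\varepsilon+o(\varepsilon)\le R\varepsilon$ throughout calibration. The stopping kick gives $\varepsilon\le K\rho_J\delta+o(\varepsilon)$, so

$$\varepsilon/(2K)\le\rho_J\delta\le2K^2\varepsilon. \tag{5}$$

*Correction.* By (5), each kick changes $s$ and $D$ by at most $A\varepsilon$. Consider $M$ consecutive ticks of one correction, starting at tick $i$. Put $v=D_i/|D_i|$, and choose $u^*\in U$ with $v\cdot f(s_i,2^Ju^*)\ge\rho_J/K-K$. At every tick $j$ of this window,

$$|s_j-s_i|\le MA\varepsilon,\qquad |D_j|>R\varepsilon,\qquad \big|D_j/|D_j|-v\big|\le2MA/R .$$

Suppose $u^*$ is played at tick $j$, and put $z=D_j-D_{j+1}$. By (5) and the Lipschitz bound, $v\cdot z\ge\varepsilon/(2K^2)-o(\varepsilon)$. Therefore

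$$\begin{aligned}|D_{j+1}|&\le|D_j|-\frac{D_j\cdot z}{|D_j|}+\frac{|z|^2}{2|D_j|}\\
&\le|D_j|-\varepsilon\Big(\frac1{2K^2}-\frac{2MA^2}R-\frac{A^2}{2R}-o(1)\Big)\le|D_j|-\gamma\varepsilon .\end{aligned}$$

So $u^*$ cannot fail within the window, and the window contains fewer than $|U|$ failures. By the choice of $M$, each complete window reduces $|D|$ by at least $\varepsilon$.

A correction starts with $|D|\le(2R+1)\varepsilon$. It therefore lasts at most $M(R+2)$ ticks, during which $|D|\le(2R+1+MA)\varepsilon$. While the algorithm waits, $|D|<2R\varepsilon$. ∎

**Lemma C.2.** *On $\mathcal S$, Algorithm 2 with $\varepsilon=\delta^{1/4}$ has $\mathcal E_{\rm path}\le C\delta^{1/4}$. The resampling variant with $\varepsilon=\delta^{1/3}$ has $\mathcal E_{\rm law}\le C\delta^{1/3}$.*

*Proof.* Between two corrections, $D$ moves by at least $R\varepsilon$, and its increments are $h(s_j)\Delta w'_j$. Lemma A.2 thus bounds the number of corrections. Combined with Lemma C.1, it shows that

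$$\nu=\sum_j\mathbf 1_{G_j}\mathbf 1\{j\text{ is a kick}\}\quad\text{satisfies}\quad\|\nu\|_2\le C\varepsilon^{-2}.$$

Summing (3) shows that (4) holds with $\hat w=w$ and

$$e_k=-D_k-\sum_{j<k,\ j\text{ a kick}}\big(\mu(s_j)\delta+\sigma(s_j)\Delta w_j\big).$$

On $G_k$ we may insert $\mathbf 1_{G_j}$ into each summand. Doob's inequality then gives

$$\big\|\max_k\mathbf 1_{G_k}|e_k|\big\|_2\le C\big(\varepsilon+\delta\|\nu\|_2+\sqrt{\delta\,\mathbb E\nu}\big)\le C\big(\varepsilon+\delta\varepsilon^{-2}+\sqrt\delta/\varepsilon\big).$$

Lemma A.1 proves the first claim.

For the variant, let $\hat w$ have the increments of $w''$ during kicks and those of $w$ at all other times. Whether tick $j$ is a kick is $\mathcal F_j$-measurable. By Lévy's characterization, $(w',\hat w)$ is a standard Wiener process, so $(\hat x,w')$ is a copy of $(x,w')$. Now (4) holds with

$$e_k=-D_k-\sum_{j<k,\ j\text{ a kick}}\mu(s_j)\delta .$$

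Lemma A.1 gives $\mathcal E_{\rm law}\le C(\varepsilon+\delta\varepsilon^{-2})$. ∎

## D Every Accurate Scheme Kicks

From here on, unless stated otherwise, $d_s=d_a=1$, $h=\sigma=1$, $s_0=0$ and $f=f(\xi)$. With $g=f(0)$, the target is $x_t=gt+w'_t+w_t$. The *data* are the seed and the observed states.

We prove each lower bound $\Omega(r_n)$ by contradiction. In every case $\sqrt\delta\log(1/\delta)\le r_n\le1$ for large $n$. If the bound fails, then along a subsequence there are schemes with worst-case error $\eta_n=o(r_n)$. Put

$$\varepsilon=\max\{200\eta_n,\ \sqrt\delta\log^{3/4}(1/\delta)\}.$$

Then $\varepsilon=o(r_n)$, and the error is less than $\varepsilon/100$ in each environment considered. We work with large $n$ in this subsequence.

**Lemma D.1.** *If $\mathcal E_{\rm law}<\varepsilon/100$, then with probability at least $0.98$,*

$$\max_k|f(\xi_k)-g|\,\delta\le3\varepsilon,\qquad\sum_k|f(\xi_k)-g|\,\delta\ge\frac1{200\varepsilon}. \tag{6}$$

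*This holds uniformly over $f$ and over schemes, including schemes that know $f$. If also*

$$|f(\xi)-g-\xi|\le1+|\xi|/2\quad\text{for all }\xi, \tag{7}$$

*then the following event, with $L=7\varepsilon/\delta$, has probability at least $0.98$:*

$$\mathcal K=\Big\{\max_k|\xi_k|\le L,\quad\sum_{k:\,|\xi_k|\ge1}|\xi_k|\,\delta\ge\frac1{600\varepsilon}\Big\}.$$

*Proof.* By Markov's inequality, there is a copy $\tilde x$ of $x$ with $\max_k|s_k-\tilde x_{t_k}|\le\varepsilon$ with probability at least $0.99$. The process $z_t=\tilde x_t-gt$ is $\sqrt2$ times a Wiener process. On this event, $y_k=\sum_{j<k}(f(\xi_j)-g)\delta$ stays within $\varepsilon$ of $z_{t_k}-w_{t_k}$.

With probability tending to one, every one-tick increment of $z$ and of $w$ has size at most $\varepsilon/2$. This gives the first inequality in (6).

Let $H$ be the least multiple of $\delta$ with $H\ge100\varepsilon^2$. Take $B=\lfloor1/H\rfloor\ge1/(200\varepsilon^2)$ consecutive blocks of length $H$. Apply the law of large numbers separately to the absolute block increments of $z$ and of $w$. This requires no assumption on their joint law. Since $(\sqrt2-1)\sqrt{2/\pi}>0.3$, with probability tending to one the sum for $z$ exceeds the sum for $w$ by at least $0.3B\sqrt H\ge3B\varepsilon$. The total variation of $y$ is then at least $3B\varepsilon-2B\varepsilon$, which gives the second inequality.

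Finally, (7) implies $|\xi|\le2|f(\xi)-g|+2$ and $|f(\xi)-g|\le\frac52\max\{1,|\xi|\}$. Hence (6) implies $\mathcal K$ for large $n$. ∎

Every drift satisfying (7) with $|g|\le1$ is steerable, with $U=\{\pm1\}$ and $\rho_j=2^j$.

For the next two appendices, fix any $0<\theta_0\le1/2$ and consider

$$f_\theta(\xi)=\xi+\theta\phi(\xi),\qquad|\theta|\le\theta_0. \tag{8}$$

Here $\phi$ is any measurable function with $\phi(0)=0$, with $0\le\phi(\xi)\le(1+|\xi|)^\alpha$, and with $\phi(\xi)\ge|\xi|^\alpha/2$ for $|\xi|\ge1$. A smooth choice is $\phi(\xi)=\xi^2(1+\xi^2)^{\alpha/2-1}$. These drifts satisfy (7), lie in $\mathcal B_\alpha\cap\mathcal S$, and share the target $x=w'+w$.

Put $Q=\sum_k\phi(\xi_k)\delta$ and $I=\sum_k\phi(\xi_k)^2\delta$. For $1\le|\xi|\le L$ we have $\phi(\xi)\ge L^{\alpha-1}|\xi|/2$. On $\mathcal K$ it follows that $Q\ge L^{\alpha-1}/(1200\varepsilon)$, and also $I\le(2L)^\alpha Q$. Thus

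$$Q\ge c\,\delta^{1-\alpha}\varepsilon^{\alpha-2},\qquad Q^2/I\ge c\,\delta\varepsilon^{-2}\qquad\text{on }\mathcal K. \tag{9}$$

## E Lower Bounds from Bias

**Lemma E.1.** *Every open-loop scheme has worst-case error $\mathcal E_{\rm law}=\Omega(\delta^{p(\alpha)})$ over the pair $f_0,f_{\theta_0}$.*

*Proof.* Run the scheme in both environments with the same seed and the same $w$. The actions coincide. If $S$ is the final state under $f_0$, the final state under $f_{\theta_0}$ is $S+\theta_0Q$. The targets coincide, and $|\tanh a-\tanh b|\le2(1\wedge|a-b|)$. Therefore

$$\mathbb E\big[\tanh(S+\theta_0Q)-\tanh S\big]\le4\varepsilon/100 .$$

The integrand is nonnegative. It is at least $c\min\{1,Q\}$ on $\{|S|\le10\}$, an event of probability at least $0.98$ by the coupling in Lemma D.1. Intersecting with $\mathcal K$ and using (9) gives

$$\min\{1,\delta^{1-\alpha}\varepsilon^{\alpha-2}\}\le C\varepsilon .$$

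This contradicts $\varepsilon=o(\delta^{p(\alpha)})$. ∎

**Lemma E.2.** *The lower bounds in Theorem 5.1(b) and (c) hold.*

*Proof.* For (b), take $f(\xi)=(\xi,\phi(\xi))^\top$, $h=(1,0)^\top$ and $\sigma$ equal to the identity. Treat the second noise coordinate $w^{(2)}$ as part of the seed. Lemma D.1 then applies to the first state coordinate, so (9) holds with probability at least $0.98$. The second coordinate ends at $w^{(2)}_1+Q$, while its target has the law of $w^{(2)}_1$. Hence

$$\mathbb E\big[\tanh(w^{(2)}_1+Q)-\tanh w^{(2)}_1\big]\le2\varepsilon/100,$$

and we conclude as in Lemma E.1.

For (c), take $r_n=1$. A one-sided bound on $f$ gives $\sum_k|f(\xi_k)-g|\delta\le|s_n-g-w_1|+C$. The right side is bounded in probability, because $s_n$ converges in law to $x_1$. This contradicts (6). ∎

## F The Pathwise Barrier

**Lemma F.1.** *Let $\psi$ be a probability density on $[-\theta_0,\theta_0]$ proportional to $\exp(a\theta-I\theta^2/2)$, with $I\ge0$. If $\ell>0$ and $\ell^2I\le1$, then $\psi(\theta)\le1/\ell$ whenever $|\theta|\le\theta_0-\ell$.*

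*Proof.* For $0\le r\le\ell$ we have $\psi(\theta+r)\psi(\theta-r)=\psi(\theta)^2e^{-Ir^2}$. Hence $\psi(\theta+r)+\psi(\theta-r)\ge2e^{-1/2}\psi(\theta)\ge\psi(\theta)$. Integrate over $r\in[0,\ell]$. ∎

**Lemma F.2.** *Every scheme has worst-case error $\mathcal E_{\rm path}=\Omega(\delta^{\max\{p(\alpha),1/4\}})$ over the family (8).*

*Proof.* Draw $\theta$ uniformly from $[-\theta_0,\theta_0]$. Given the seed, the likelihood of the observed states is proportional to

$$\prod_k\exp\Big(-\frac{(s_{k+1}-s_k-\xi_k\delta-\theta\phi(\xi_k)\delta)^2}{2\delta}\Big).$$

Each $\xi_k$ is a function of the data. The posterior of $\theta$ therefore has the form in Lemma F.1, however the actions were chosen. Take $\ell=\min\{\theta_0/4,I^{-1/2}\}$.

The final error is

$$s_n-x_1=\sum_k\xi_k\delta-w'_1+\theta Q .$$

Given data in $\mathcal K$, the event $|s_n-x_1|\le\varepsilon$ confines $\theta$ to an interval of length $2\varepsilon/Q$. Its intersection with $\{|\theta|\le3\theta_0/4\}$ has posterior probability at most $2\varepsilon(4/\theta_0+\sqrt I)/Q$.

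The event $\{|\theta|>3\theta_0/4\}$ has prior probability $1/4$. By Markov's inequality, Lemma D.1 and (9),

$$0.97\le\mathbb P\big(\mathcal K,\ |s_n-x_1|\le\varepsilon\big)\le\tfrac14+C\varepsilon^{3-\alpha}\delta^{\alpha-1}+C\varepsilon^2\delta^{-1/2}.$$

If $\varepsilon=o(\delta^{\max\{p(\alpha),1/4\}})$, the last two terms tend to zero, a contradiction. ∎

## G The Barrier in Law

Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. The two drifts $f(\xi)=\xi+g\chi(\xi)$, $g=\pm1$, satisfy (7) and lie in $\mathcal B_0\cap\mathcal S$.

**Lemma G.1.** *Every scheme has worst-case error $\mathcal E_{\rm law}=\Omega(\delta^{1/3})$ over these two drifts.*

*Proof.* Draw $g$ uniformly from $\{\pm1\}$ and put $V=1-\sum_k\chi(\xi_k)^2\delta\in[0,1]$. Each tick with $|\xi_k|\ge1$ contributes $\delta$ to $V$, so

$$V\ge\frac1{600\varepsilon L}=c\,\delta\varepsilon^{-2}\qquad\text{on }\mathcal K. \tag{10}$$

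We give an outside observer the information about $g$ that the kicks removed. Let $\zeta$ be an independent standard normal variable, and define

$$Y'=gV+\sqrt V\zeta,\qquad Y=Y'+\sum_k\chi(\xi_k)(s_{k+1}-s_k-\xi_k\delta).$$

Then $Y=g+\sum_k\chi(\xi_k)\Delta w_k+\sqrt V\zeta$. Integrating out $\zeta$, and then one tick at a time, gives

$$\mathbb E\big[e^{i\lambda(Y-g)}\mid g\big]=e^{-\lambda^2/2}\,\mathbb E\Big[\prod_ke^{i\lambda\chi(\xi_k)\Delta w_k+\lambda^2\chi(\xi_k)^2\delta/2}\,\Big|\,g\Big]=e^{-\lambda^2/2}.$$

So, given $g$, the variable $Y$ has law $\mathcal N(g,1)$. This is also the law of $x_1-w'_1$.

Put $\hat Y=s_n-w'_1$. The function $y\mapsto(g-\tanh y)^2$ takes values in $[0,4]$ and is $4$-Lipschitz. The bound on $\mathcal E_{\rm law}$ therefore implies

$$\mathbb E(g-\tanh\hat Y)^2\le\mathbb E(g-\tanh Y)^2+\varepsilon .$$

As a function of $g$, the joint likelihood of the data and $Y'$ is proportional to $e^{gY}$. Hence $\mathbb E[g\mid\text{data},Y']=\tanh Y$. Since $\hat Y$ is a function of the data, orthogonality of conditional expectation gives

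$$\mathbb E(\tanh\hat Y-\tanh Y)^2\le\varepsilon .$$

Each of the events $|Y|\le5$ and $|\tanh\hat Y-\tanh Y|\le10\sqrt\varepsilon$ has probability at least $0.99$. For small $\varepsilon$, together they imply $|\hat Y-Y|\le C\sqrt\varepsilon$.

On the other hand, given $g$ and the data, $\hat Y$ is fixed and $Y$ is Gaussian with variance $V$. By Lemma D.1 and (10),

$$0.96\le\mathbb P\big(\mathcal K,\ |\hat Y-Y|\le C\sqrt\varepsilon\big)\le C\varepsilon^{3/2}\delta^{-1/2}.$$

This contradicts $\varepsilon=o(\delta^{1/3})$. ∎

## H Training Episodes

*Proof of Theorem 5.2.* Take $r_n=\delta^{1/3}N^{-1/6}$, which is at least $\sqrt\delta\log(1/\delta)$. For $j\ge0$, choose smooth functions $\chi_j\ge0$ supported in $[2^{j-1},2^{j+1}]$, whose sum is at most $1$ everywhere and equals $1$ on $[1,\infty)$. Set

$$\phi_j(\xi)=|\xi|\chi_j(|\xi|),\qquad f(\xi)=\xi+\sum_j\theta_j\phi_j(\xi),$$

with the $\theta_j$ independent and uniform on $[-\frac12,\frac12]$. Every such drift satisfies (7) and lies in $\mathcal B_1\cap\mathcal S$. For fixed $f$, the training episodes can be included in the seed. Lemma D.1 therefore applies to episode $N$.

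Let $Q_j=\sum_k\phi_j(\xi_k)\delta$, summed over episode $N$. On $\mathcal K$ we have $\sum_jQ_j\ge1/(600\varepsilon)$, and $Q_j=0$ unless $2^j\le2L$. The corresponding powers $2^j$ sum to at most $4L$. Hence some index satisfies

$$2^{-j}Q_j\ge\frac1{2400\varepsilon L}=c\,\delta\varepsilon^{-2}.$$

Let $j^*$ be the least such index. It is a function of the data.

Put $\ell_j=2^{-j-4}N^{-1/2}$. With probability at least $3/4$, we have $|\theta_j|\le\frac12-\ell_j$ for all $j$.

Fix $j$, and condition on the data from all episodes and on $(\theta_i)_{i\ne j}$. The posterior of $\theta_j$ has the form in Lemma F.1 with $I\le4^{j+1}N$, so $\ell_j^2I\le1$. In episode $N$,

$$s_n-x_1=\sum_k\xi_k\delta-w'_1+\sum_i\theta_iQ_i .$$

On $\mathcal K\cap\{j^*=j\}$, the conditional probability that both $|s_n-x_1|\le\varepsilon$ and $|\theta_j|\le\frac12-\ell_j$ is therefore at most

$$\frac{2\varepsilon}{Q_j\ell_j}\le\frac{C\varepsilon^3\sqrt N}{\delta}.$$

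Summing over the disjoint events $\{j^*=j\}$ gives $0.97\le\frac14+C\varepsilon^3\sqrt N/\delta$. This contradicts $\varepsilon=o(r_n)$. The argument applies to every admissible sequence $N=N_n$, so the constant is uniform in $N$. ∎

## I Completing the Proofs

*Proof of Theorem 5.1.* Recall that $\mathcal E_{\rm law}\le\mathcal E_{\rm path}$. The open-loop row follows from Lemmas B.1 and E.1. For $\alpha=1$ its upper bound is trivial.

For the pathwise entry over all schemes, use the better of Algorithms 1 and 2. Lemmas B.1 and C.2 give the upper bound, and Lemma F.2 gives the lower bound. The entry $1/3$ follows from Lemmas C.2 and G.1, since $\mathcal B_0\subset\mathcal B_\alpha$.

Part (a) is Lemma C.2. Parts (b) and (c) follow from Lemmas B.1 and E.2. ∎

*Proof of Corollary 6.1.* Relabel perturbations by the bijection $\zeta=\xi^m$. This preserves schemes, open-loop schemes and both errors. After enlarging $K$, the relabeled drifts lie in $\mathcal B_{1-1/m}\cap\mathcal S$, with $U=\{\pm1\}$ and $\rho_j=2^j$. Since $p(1-1/m)=1/(2m+1)<1/4$, Lemmas B.1 and C.2 give the upper bounds.

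The polynomials $\xi^m+\theta\xi^{m-1}$ become the family (8) with $\phi(\zeta)=|\zeta|^{1-1/m}$. Lemmas E.1 and F.2 give the lower bounds. ∎
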